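\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
{\theorembodyfont{\rmfamily}\newtheorem{defin}[theo]{Definition}}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On egalitarian values for games with a priori unions: no additivity, fewer symmetries and restricted classes of games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we strengthen the characterizations of the equal division value and of three equal surplus division values for games with a priori unions given by Alonso-Meijide et al.\ (2020). We replace additivity and the nullifying or dummifying property by one of their consequences, and we impose symmetry only on prescribed pairs. On the class of all games, each characterization then holds if and only if the pairs connect the unions and connect the members of each union; thus $n-1$ pairs suffice for $n$ players. For the equal division value we obtain this from a theorem on open convex classes of games that satisfy a pairwise condition. We also find exactly which pairs that value requires on monotone games, and we show that on monotone subadditive games no choice of pairs suffices when the partition is non-trivial.
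\end{abstract}

\noindent\textbf{Keywords:} cooperative games, a priori unions, egalitarian values, symmetry, restricted domains.

\section{Introduction}

Agents who share the cost of a joint project often agree to divide it in equal parts, first among the groups they belong to and then inside each group. An axiomatic characterization supports such an agreement better when its axioms ask for less, and when they refer only to games that the agents could actually face.

Groups are modelled by the a priori unions of Owen (1977). Alonso-Meijide et al.\ (2020) introduce the equal division value $ED^U$ for this model and characterize it by additivity, symmetry within unions, symmetry among unions and the nullifying player property. They give parallel results for three equal surplus division values. Hu and Li (2021) and Alonso-Meijide et al.\ (2023) study extensions to level structures. Gon\c{c}alves-Dosantos and Alonso-Meijide (2021) characterize the four values in another way, by letting the partition vary and prescribing the value when all unions are singletons.

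A second line of work removes additivity. It begins with the characterizations of the Shapley value by Young (1985) and Chun (1989). Khmelnitskaya and Yanovskaya (2007) treat the Owen value, and Pint\'er (2015) proves Young's theorem on several subclasses of games. The results closest to ours concern games without unions: van den Brink (2007) characterizes equal division by efficiency, symmetry and coalitional standard equivalence, and Casajus and H\"uttner (2014) obtain the analogue for equal surplus division. Gon\c{c}alves-Dosantos et al.\ (2026) give an equivalent form of van den Brink's axiom. These three results use the class of all games and symmetry for all pairs of players.

In this paper we adopt van den Brink's axiom and impose symmetry only between neighbours in a given network. Our main result, Theorem \ref{main}, characterizes $ED^U$ on every open convex class of games that is \emph{linked}, a condition on pairs of players. The class may be bounded, and no regularity of the value is assumed. We complement it with exact answers on the usual classes:
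\begin{itemize}
\item On all games, the characterization holds if and only if the network is connected (Theorem \ref{all}).
\item On monotone games, it holds if and only if, in addition, any two unions with more than one member are neighbours (Theorem \ref{mon}).
\item On monotone subadditive games, it fails for every network if the partition is non-trivial (Theorem \ref{cost}).
\end{itemize}
Without unions and with full symmetry, it holds on every open convex class that is closed under relabelling the players (Theorem \ref{two}). To our knowledge, this fact and the sufficiency of a connected network are new even for games without unions.

Section 2 illustrates the problem. Section 3 deals with the equal division value and Section 4 with the equal surplus division values; Theorems 3.2, 4.4, 4.5 and 4.6 of Alonso-Meijide et al.\ (2020) follow as corollaries. Section 5 discusses consequences and limitations.

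\section{An example}

Three owners share the cost of a heating system. Owners 1 and 2 live on the upper floor and owner 3 on the lower one, and the floors are the unions. Let $N=\{1,2,3\}$ and let $v(S)$ be the cost of serving the owners in $S$. Equal division by floors charges $v(N)/4$ to owners 1 and 2, and $v(N)/2$ to owner 3.

Suppose that costs are known to be monotone and subadditive. The nullifying player property asks that an owner pay nothing if all coalitions containing him cost nothing. In a monotone game this happens only if all costs are zero, so the property says almost nothing here. We ask instead that the bill of an owner should not depend on the costs of coalitions to which he does not belong.

Even this is not enough. Put $\theta_i=\frac14\max\{0,v(N)-2v(\{i,3\})\}$ for $i=1,2$, and consider the bills
\[
\Big(\frac{v(N)}4+\theta_1,\ \frac{v(N)}4+\theta_2,\ \frac{v(N)}2-\theta_1-\theta_2\Big).
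\]
They meet the new requirement, and they treat owners 1 and 2 alike. If the two floors cost the same, then $v(N)\le 2v(\{3\})\le 2v(\{i,3\})$, so both floors pay the same. Yet the rule is not equal division, as Table \ref{tab} shows.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Equal division by floors & Modified rule\\ \hline
Upper floor & 30\quad 30 & 40\quad 30\\ \hline
Lower floor & 60 & 50\\ \hline
\end{tabular}
\end{center}
\caption{Bills for a fixed cost of 10 and individual costs of 10, 80 and 20}
\label{tab}
\end{table}

We shall see that no such rule exists on the class of all monotone games. The class also decides how much symmetry is needed. In a building with ten floors of four apartments, the usual symmetry properties concern 105 pairs of floors or apartments. By Theorems \ref{all} and \ref{mon}, the least sufficient number of pairs is 39 on all games and 75 on monotone games.

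\section{The equal division value on classes of games with a priori unions}

In this section we fix a set $N$ of $n$ players and a partition $P=\{P_1,\dots,P_m\}$ of $N$ into unions, with $M=\{1,\dots,m\}$ and $p_k=|P_k|$. We call $P$ trivial if $m=1$ or $m=n$. A game is a map $v:2^N\to\R$ with $v(\emptyset)=0$. The games form a Euclidean space $\G_N$ with one coordinate for each non-empty coalition $S$; the corresponding unit vector is $e_S$. We write $v^0(S)=v(S)-\sum_{i\in S}v(i)$, and $\G_N^0$ is the subspace of the games that vanish on singletons. A \emph{value} on a non-empty class $\C\subseteq\G_N$ is a map $g:\C\to\R^N$ with $\sum_{i\in N}g_i(v)=v(N)$. The equal division value is
\[
ED^U_i(v)=\frac{v(N)}{mp_k}\qquad(i\in P_k).
\]

If $\tau$ is the swap of two players $i$ and $j$, let $(\tau v)(S)=v(\tau S)$. The two players are \emph{indistinguishable} in $v$ if $\tau v=v$. Player $i$ is \emph{nullifying} in $v$ if $v(S)=0$ for all $S\ni i$. Given a partition $Q$ of $N$, a coalition is \emph{$Q$-regular} if it is a union of blocks of $Q$. The quotient game $v/Q$ has the blocks as players and is the restriction of $v$ to the $Q$-regular coalitions. We regard $v/P$ as a game on $M$, and put $\C/P=\{v/P:v\in\C\}$.

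A \emph{network} $\Gamma$ consists of a graph $\Gamma_0$ on the unions and, for each $k\in M$, a graph $\Gamma_k$ on $P_k$. It is \emph{connected} (\emph{complete}) if all these graphs are connected (complete). The network does not restrict cooperation; it only says who is compared with whom. Consider the following properties of a value $g$ on $\C$.

\bigskip\noindent\textbf{Symmetry of neighbouring players (SNP).} If $v\in\C$ and $i,j$ are neighbours in some $\Gamma_k$, $k\in M$, that are indistinguishable in $v$, then $g_i(v)=g_j(v)$.

\bigskip\noindent\textbf{Symmetry of neighbouring unions (SNU).} If $v\in\C$ and $P_k,P_l$ are neighbours in $\Gamma_0$ that are indistinguishable in $v/P$, then $\sum_{i\in P_k}g_i(v)=\sum_{i\in P_l}g_i(v)$.

\bigskip\noindent\textbf{Coalitional standard equivalence (CSE).} If $v,w\in\C$ and $i$ is nullifying in $v-w$, then $g_i(v)=g_i(w)$.

\bigskip For the complete network, SNP and SNU are symmetry within unions and symmetry among unions. CSE is due to van den Brink (2007). On $\G_N$ it follows from additivity and the nullifying player property, which give $g_i(v)=g_i(w)+g_i(v-w)=g_i(w)$.

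Clearly $ED^U$ satisfies SNP, SNU and CSE. We say that $(\C,\Gamma)$ \emph{determines} $ED^U$ if no other value on $\C$ does. The next definition gives our condition on the class.

\begin{defin}\label{linked}
Let $Q$ be a partition of $N$ and $G$ a graph whose vertices are some of the blocks of $Q$. A class $\C$ is \emph{linked along} $G$ if the vertices can be numbered $B_1,\dots,B_q$ so that the following holds. For all $v\in\C$, $r<s$, $i\in B_r$ and $j\in B_s$, there are a neighbour $B_{s'}$ of $B_s$ with $s'<s$ and a game $w\in\C$ such that
\begin{itemize}
\item $w(S)=v(S)$ for all $S\supseteq\{i,j\}$, and
\item $B_s$ and $B_{s'}$ are indistinguishable in $w/Q$.
\end{itemize}
The class is \emph{$\Gamma$-linked} if it is linked along $\Gamma_0$, with $Q=P$, and along $\Gamma_1,\dots,\Gamma_m$, with $Q$ the partition into singletons.
\end{defin}

\begin{lemma}\label{ex}
(a) $\G_N$ and $\G_N^0$ are linked along every connected graph.

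\noindent(b) A convex class that is closed under swaps of members of $A\subseteq N$ is linked along the complete graph on $A$.
\end{lemma}

\begin{proof}
(a) Number the vertices so that every $B_s$ with $s>1$ has a neighbour $B_{s'}$ with $s'<s$. Given $v$, $i$ and $j$, let $u$ equal $v$ on the supersets of $\{i,j\}$ and zero elsewhere. Put $w(S)=u((S\setminus B_{s'})\cup B_s)$ if $S$ is $Q$-regular and contains $B_{s'}$ but not $B_s$, and $w(S)=u(S)$ otherwise. Then $w$ meets both requirements, and $w\in\G_N^0$ because $u(B_s)=0$.

(b) Take $s'=r$ and $w=(v+\tau v)/2$, where $\tau$ swaps $i$ and $j$.
\end{proof}

The usual proofs without additivity set the worths of more and more coalitions to zero, which may lead out of $\C$. We work with small mixed differences instead; such alternating sums are familiar from the study of budget balance in Walker (1980). Let $\Omega$ be an open convex subset of $\G_N$ or of $\G_N^0$, and let $f$ be a real- or vector-valued function on $\Omega$. For a family $\F$ of coordinates of that space and $t\in\R^{\F}$, put
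\[
\Delta_\F^t f(v)=\sum_{\U\subseteq\F}(-1)^{|\F\setminus\U|}\,f\Big(v+\sum_{S\in\U}t_Se_S\Big).
\]
This is defined on the open convex set of those $v$ for which all the arguments lie in $\Omega$. For the empty family it equals $f(v)$. We write $\Delta_\F f\equiv0$ if it vanishes for all $t$ and $v$ for which it is defined. The following lemma is proved in the Appendix.

\begin{lemma}\label{diff}
(a) If $f$ is unaffected by changing any single coordinate outside $\F$, then $f(v)=f(w)$ for all $v,w\in\Omega$ that agree on $\F$.

\noindent(b) If for each $v\in\Omega$ we have $\Delta_\F^tf(v)=0$ for all $t$ in some neighbourhood of $0$, then $\Delta_\F f\equiv0$.
\end{lemma}

The next lemma contains the main argument. It will be applied both among unions and within them.

\begin{lemma}\label{key}
Let $Q$ and $G$ be as in Definition \ref{linked}, and let $\C$ be an open convex subset of $\G_N$ or of $\G_N^0$ that is linked along $G$. Let $h:\C\to\R^N$ and $H_s=\sum_{i\in B_s}h_i$. Assume that
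\begin{itemize}
\item[(i)] $h_i(v)=h_i(w)$ whenever $i$ is nullifying in $v-w$;
\item[(ii)] $H_1+\dots+H_q=0$;
\item[(iii)] $H_s(v)=H_{s'}(v)$ whenever $B_s,B_{s'}$ are neighbours that are indistinguishable in $v/Q$.
\end{itemize}
Then $H=(H_1,\dots,H_q)$ vanishes on $\C$.
\end{lemma}

\begin{proof}
Use the numbering of Definition \ref{linked}. For a family $\F$ of coordinates, let $I(\F)$ be the set of indices $s$ such that $B_s$ is contained in every $Q$-regular member of $\F$. Suppose that $H$ does not vanish, that is, $\Delta_\emptyset H\not\equiv0$. Among the families with $\Delta_\F H\not\equiv0$, choose one with $|\F|$ largest and, subject to this, with $\sum_{s\in I(\F)}s$ smallest.

For every coordinate $S\notin\F$ we have $\Delta_{\F\cup\{S\}}H\equiv0$, so $\Delta^t_\F H$ is unaffected by changing that coordinate. By Lemma \ref{diff}(a),
\begin{equation}\label{move}
\Delta_\F^tH(v)=\Delta_\F^tH(w)\quad\text{if $v$ and $w$ agree on $\F$,}
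\end{equation}
provided that both sides are defined.

Fix $v\in\C$ and write $a=\Delta_\F^tH(v)$. We show that $a=0$ for all small $t$, which by Lemma \ref{diff}(b) is a contradiction. Let $T$ be the intersection of the members of $\F$, with $T=N$ if $\F$ is empty, and let $J=\{s:B_s\cap T\ne\emptyset\}\subseteq I(\F)$. If $i\notin T$, some member of $\F$ does not contain $i$, and by (i) the terms of $\Delta_\F^th_i(v)$ cancel in pairs. Hence $a_s=0$ for $s\notin J$, and we may assume that $J\neq\emptyset$.

Let $r=\min J$ and take $s\in J\setminus\{r\}$. Choose $i\in B_r\cap T$ and $j\in B_s\cap T$, and let $s'<s$ and $w$ be given by Definition \ref{linked}. These choices do not depend on $t$, so all the games below lie in $\C$ when $t$ is small. Every member of $\F$ contains $i$ and $j$, and thus $a=\Delta^t_\F H(w)$ by (\ref{move}).

For $S\in\F$ put $S^*=(S\setminus B_s)\cup B_{s'}$ if $S$ is $Q$-regular and does not contain $B_{s'}$, and $S^*=S$ otherwise. The map $S\mapsto S^*$ is injective, and each $S^*$ has at least two players. Its image $\F^*$ is therefore a family of $|\F|$ coordinates, to which we attach the same increments $t_S$. For $\U\subseteq\F$ define
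\[
w_\U=w+\sum_{S\in\U}t_Se_S,\qquad w_\U^*=w+\sum_{S\in\U}t_Se_{S^*},\qquad
\tilde w_\U=w_\U+\sum_{S\in\U,\,S^*\ne S}t_Se_{S^*}.
\]
The blocks $B_s$ and $B_{s'}$ are indistinguishable in $\tilde w_\U/Q$. Indeed, a coalition with $S^*=S$ is not $Q$-regular or contains both blocks, and in the other case $S$ and $S^*$ receive the same increment. Moreover, the members of $B_s$ are nullifying in $\tilde w_\U-w_\U$, and those of $B_{s'}$ are nullifying in $\tilde w_\U-w_\U^*$. By (i) and (iii),
\[
H_s(w_\U)=H_s(\tilde w_\U)=H_{s'}(\tilde w_\U)=H_{s'}(w_\U^*).
\]
The alternating sum over $\U$ gives $a_s=\Delta_{\F^*}^tH_{s'}(w)$. There are two cases.
\begin{itemize}
\item If $s'\in I(\F)$, then $S^*=S$ for all $S\in\F$, and $a_s=a_{s'}$.
\item If $s'\notin I(\F)$, then $I(\F^*)=(I(\F)\setminus\{s\})\cup\{s'\}$ has a smaller sum than $I(\F)$. By the choice of $\F$ we have $\Delta_{\F^*}H\equiv0$, and $a_s=0$.
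\end{itemize}
Thus, for every $s\ne r$, either $a_s=0$ or $a_s=a_{s'}$ for some $s'<s$. By induction, each $a_s$ equals $0$ or $a_r$. Since $\sum_sa_s=0$ by (ii), we conclude that $a=0$.
\end{proof}

\begin{theo}\label{main}
Let $\C\subseteq\G_N$ be open, convex and $\Gamma$-linked. Then $ED^U$ is the only value on $\C$ with the properties SNP, SNU and CSE.
\end{theo}

\begin{proof}
Let $g$ have these properties and put $h=g-ED^U$. Lemma \ref{key} with $G=\Gamma_0$ gives $\sum_{i\in P_k}h_i=0$ for every $k\in M$. This is hypothesis (ii) for $G=\Gamma_k$, so a second application gives $h_i=0$ for all $i\in P_k$.
\end{proof}

On the class of all games we obtain the exact amount of symmetry required.

\begin{theo}\label{all}
$(\G_N,\Gamma)$ determines $ED^U$ if and only if $\Gamma$ is connected.
\end{theo}

\begin{proof}
Sufficiency follows from Lemma \ref{ex}(a) and Theorem \ref{main}. If $\Gamma_0$ is disconnected, choose a non-zero $\lambda\in\R^M$ with zero sum that is constant on its components, and put $c_i=\lambda_k/p_k$ for $i\in P_k$. If instead some $\Gamma_k$ with $k\in M$ is disconnected, choose a non-zero $c\in\R^N$ with zero sum that vanishes outside $P_k$ and is constant on the components of $\Gamma_k$. In both cases $ED^U(v)+v(N)c$ is another value with SNP, SNU and CSE.
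\end{proof}

The smallest connected networks have $(m-1)+\sum_k(p_k-1)=n-1$ edges. The value in the last proof is additive and gives zero to nullifying players, so restoring these two properties would not reduce this number.

On smaller classes there is a second obstruction, namely the transfers seen in Section 2.

\begin{lemma}\label{transfer}
Let $k\ne l$, and let $\theta_{ij}:\C\to[0,\infty)$, for $i\in P_k$ and $j\in P_l$, be functions, not all zero, such that
\begin{itemize}
\item[(i)] $\theta_{ij}(v)$ depends only on the worths of the supersets of $\{i,j\}$;
\item[(ii)] $\theta_{ij}(v)$ is unchanged when $i$ or $j$ is replaced by a member of the same union who is indistinguishable from him in $v$;
\item[(iii)] $\theta_{ij}(v)=0$ if $P_k$ or $P_l$ is indistinguishable in $v/P$ from one of its neighbours.
\end{itemize}
Then $(\C,\Gamma)$ does not determine $ED^U$.
\end{lemma}

\begin{proof}
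Modify $ED^U$ by adding $\sum_{j\in P_l}\theta_{ij}$ to the payoff of each $i\in P_k$ and subtracting $\sum_{i\in P_k}\theta_{ij}$ from that of each $j\in P_l$. This is a different value, and (i), (ii) and (iii) give CSE, SNP and SNU, respectively.
\end{proof}

\begin{theo}\label{two}
Let $\C\subseteq\G_N$ be open and convex, and let $\Gamma$ be complete.

\noindent(a) If $P$ is trivial and $\C$ is closed under all swaps, then $(\C,\Gamma)$ determines $ED^U$.

\noindent(b) If $m=2$ and $\C$ is closed under swaps within unions, then $(\C,\Gamma)$ determines $ED^U$ if and only if $\C$ is $\Gamma$-linked.
\end{theo}

\begin{proof}
Part (a) follows from Lemma \ref{ex}(b) and Theorem \ref{main}, and the latter also gives sufficiency in (b). For $i\in P_1$ and $j\in P_2$, put $\theta_{ij}(v)=0$ if some $w\in\C$ with $w(P_1)=w(P_2)$ agrees with $v$ on the supersets of $\{i,j\}$, and $\theta_{ij}(v)=1$ otherwise. Condition (i) of Lemma \ref{transfer} is clear, (ii) follows by applying the swap to $w$, and (iii) by taking $w=v$. By Lemma \ref{ex}(b), $\C$ is linked along $\Gamma_1$ and $\Gamma_2$. So if $\C$ is not $\Gamma$-linked, some $\theta_{ij}$ is non-zero and Lemma \ref{transfer} applies.
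\end{proof}

We turn to monotone games, those with $v(S)\le v(S')$ for $S\subseteq S'$. Player $i$ is a \emph{veto player} in $v$ if $v(S)=0$ whenever $i\notin S$. In the next theorem $\K$ may be, for instance, the class of monotone games, of monotone superadditive games, or of monotone games with a non-empty core.

\begin{theo}\label{mon}
Let $\K$ be a convex cone of monotone games that contains every monotone game with a veto player, and let $\C$ be $\K$ or its interior. Then $(\C,\Gamma)$ determines $ED^U$ if and only if $\Gamma$ is connected and any two unions with more than one member are neighbours.
\end{theo}

\begin{proof}
The unanimity games $u_S$ (with $u_S(S')=1$ if $S\subseteq S'$, and zero otherwise) lie in $\K$ and form a basis of $\G_N$. Hence
\[
z=\sum_{S\ne\emptyset}\ \Big(\prod_{k:\,P_k\cap S\ne\emptyset}\frac1{2^{p_k}-1}\Big)u_S
\]
is interior to $\K$. Members of the same union are indistinguishable in $z$, and all unions are indistinguishable in $z/P$, because $(z/P)(R)=2^{|R|}-1$.

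\emph{Necessity.} If $\Gamma$ is disconnected, use the value in the proof of Theorem \ref{all}. Suppose that $\Gamma$ is connected and that two unions $P_k,P_l$ with $p_k,p_l\ge2$ are not neighbours. Then $m\ge3$. For $i\in P_k$ and $j\in P_l$, let $\theta_{ij}(v)$ be the positive part of
\[
\min_{r\ne k,l}v(N\setminus P_r)-\max\big\{v((N\setminus P_k)\cup i),\ v((N\setminus P_l)\cup j)\big\}.
\]
Conditions (i) and (ii) of Lemma \ref{transfer} hold. If $P_k$ is indistinguishable from a neighbour $P_r$, then $r\neq l$ and $v(N\setminus P_r)=v(N\setminus P_k)\le v((N\setminus P_k)\cup i)$. The same applies to $P_l$, so (iii) holds. Let $x$ be the additive game with weight one on one member of $P_k\setminus i$ and on one member of $P_l\setminus j$, and weight zero elsewhere. Then $\theta_{ij}(x)=1$, so $\theta_{ij}$ is positive at $x+\varepsilon z\in\C$ for small $\varepsilon>0$, and Lemma \ref{transfer} applies.

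\emph{Sufficiency.} Number the vertices of each graph of $\Gamma$ so that every vertex but the first has an earlier neighbour. In $\Gamma_0$, place first the unions with more than one member; this is possible because they are pairwise neighbours.

For a monotone game $u$ with a veto player $j$ and a non-empty $B\subseteq N\setminus j$, define
\[
u^{j,B}(S)=\begin{cases}u((S\setminus B)\cup j)&\text{if $j\notin S$ and $B\subseteq S$,}\\ u(S)&\text{otherwise.}\end{cases}
\]
This game is the maximum of $u$ and the monotone game $S\mapsto u_B(S)\,u((S\setminus B)\cup j)$, so it is monotone. It agrees with $u$ on the coalitions containing $j$, and it keeps all the veto players of $u$ other than $j$. Also, $u^{j,B}(Z\cup B)=u^{j,B}(Z\cup j)$ for all $Z\subseteq N\setminus(B\cup j)$.

Suppose first that $\C$ is the interior of $\K$. Take one of the graphs of $\Gamma$, and $v,r,s,i,j$ as in Definition \ref{linked}. Choose $\varepsilon>0$ with $v-\varepsilon z\in\K$, and let $u$ equal $v-\varepsilon z$ on the supersets of $\{i,j\}$ and zero elsewhere. Then $u$ is monotone with veto players $i$ and $j$. If $|B_s|>1$, then $B_r$ is a neighbour of $B_s$, and we take $s'=r$ and $w=u+\varepsilon z$. If $B_s=\{j\}$, we take any earlier neighbour $B=B_{s'}$ and $w=u^{j,B}+\varepsilon z$. In both cases $w\in\C$ is as required, and Theorem \ref{main} applies.

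Suppose now that $\C=\K$. Here we combine the ordering used in Lemma \ref{key} with the induction of Young (1985) and van den Brink (2007). Number the players union by union, following the numberings above. Let $g$ satisfy the three properties and assume that $h=g-ED^U$ is not zero. Choose $v\in\K$ with $h(v)\ne0$ and a possibly empty set $T$ of veto players of $v$, with $|T|$ largest and, subject to this, with $\sum_{i\in T}i$ smallest.

For $w\in\K$, let $w[i]\in\K$ equal $w$ on the coalitions containing $i$ and zero elsewhere. By CSE, $h_i(w)=h_i(w[i])$. In particular $h_i(v)=0$ for $i\notin T$, since all members of $T\cup i$ are veto players of $v[i]$.

Let $B_1,\dots,B_q$ be the vertices of a graph of $\Gamma$, put $a_s=\sum_{i\in B_s}h_i(v)$, and assume that $\sum_sa_s=0$. We claim that $a=0$. We have $a_s=0$ if $B_s$ does not meet $T$. If some vertex meets $T$, let $B_r$ be the first one, and consider any later vertex $B_s$ that meets $T$.
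\begin{itemize}
\item If $B_s$ has an earlier neighbour $B_{s'}$ that meets $T$, both contain a veto player. They are then indistinguishable, and $a_s=a_{s'}$.
\item Otherwise $B_s=\{j\}$, and it has an earlier neighbour $B$ disjoint from $T$. The game $w=v^{j,B}$ lies in $\K$ because $T\setminus j\neq\emptyset$, and
\[
a_s=h_j(w)=\sum_{i\in B}h_i(w)=\sum_{i\in B}h_i(w[i])=0.
\]
The last equality holds because $(T\setminus j)\cup i$ is a set of veto players of $w[i]$ with the same size as $T$ and a smaller sum.
\end{itemize}
So each $a_s$ equals $0$ or $a_r$, and the claim follows. Applying it to $\Gamma_0$ and then to each $\Gamma_k$ gives $h(v)=0$, a contradiction.
\end{proof}

A game is subadditive if $v(S\cup S')\le v(S)+v(S')$ for disjoint $S,S'$. The next result covers the monotone subadditive games, the monotone concave games, and the interiors of these two classes. In particular, Theorem \ref{two}(a) extends to no other partition.

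\begin{theo}\label{cost}
Let $1<m<n$, and let $\C$ be a class of monotone subadditive games whose closure contains the non-negative additive games. Then $(\C,\Gamma)$ does not determine $ED^U$ for any network $\Gamma$.
\end{theo}

\begin{proof}
Take $k\ne l$ with $p_k\ge2$. For $i\in P_k$ and $j\in P_l$, let $\theta_{ij}(v)$ be the positive part of
\[
\min_{r\ne s}\big|v(P_r\cup\{i,j\})-v(P_s\cup\{i,j\})\big|-v(\{i,j\}).
\]
Conditions (i) and (ii) of Lemma \ref{transfer} hold. For $v\in\C$ and $r\in M$ we have
\[
v(P_r)\le v(P_r\cup\{i,j\})\le v(P_r)+v(\{i,j\}).
\]
Hence $\theta_{ij}(v)=0$ whenever two unions have the same worth, which gives (iii). At most one of the sets $P_r\setminus\{i,j\}$ is empty, so there is a non-negative additive game in which $i$ and $j$ have weight zero and the unions have distinct worths. The continuous function $\theta_{ij}$ is positive at this game, and therefore at some game of $\C$.
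\end{proof}

Uniqueness on the interiors of these classes is recovered by adding a weak form of the quotient game property.

\bigskip\noindent\textbf{Quotient dependence (QD).} If $v,w\in\C$ and $v/P=w/P$, then $\sum_{i\in P_k}g_i(v)=\sum_{i\in P_k}g_i(w)$ for all $k\in M$.

\bigskip We call $\C$ \emph{anonymous} if it is closed under swaps within unions and $\C/P$ is closed under swaps in $M$. When the unions have equal sizes, every class closed under all swaps is anonymous. For any $P$, so are the interiors of the cones of monotone, superadditive, convex, monotone subadditive and monotone concave games. Indeed, $v\mapsto v/P$ maps each of these cones onto the corresponding cone on $M$ (to find a preimage, keep one member of each union and make the others null players). Being linear and onto, it also maps the interior of the first cone onto that of the second.

\begin{theo}\label{qd}
Let $\C\subseteq\G_N$ be open, convex and anonymous, and let $\Gamma$ be complete. Then $ED^U$ is the only value on $\C$ with the properties SNP, SNU, CSE and QD.
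\end{theo}

\begin{proof}
$ED^U$ satisfies QD. Let $g$ have the four properties, and put $h=g-ED^U$ and $H_k=\sum_{i\in P_k}h_i$. By QD and CSE, $H_k$ is unaffected by changing the worth of a single coalition, unless that coalition is $P$-regular and contains $P_k$. By Lemma \ref{diff}(a), $H(v)=F(v/P)$, where $F_k$ depends only on the coalitions of $M$ that contain $k$. The class $\C/P$ is open, convex and closed under swaps, so Lemmas \ref{ex}(b) and \ref{key}, with player set $M$, give $F=0$. The same lemmas applied to $\C$ and each $\Gamma_k$ give $h=0$.
\end{proof}

\section{The equal surplus division values on classes of games with a priori unions}

In this section we treat the other three values of Alonso-Meijide et al.\ (2020). For $i\in P_k$ they are
\begin{align*}
ESD1^U_i(v)&=\frac{v(P_k)}{p_k}+\frac{(v/P)^0(M)}{mp_k},\\
ESD2^U_i(v)&=v(i)+\frac{v^0(P_k)}{p_k}+\frac{(v/P)^0(M)}{mp_k},\\
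ESD3^U_i(v)&=v(i)+\frac{v^0(N)}{mp_k}.
\end{align*}
A player is \emph{dummifying} in $v$ if he is nullifying in $v^0$, and $v_{P_k}$ is the restriction of $v$ to the subsets of $P_k$. The following properties refer to all $v,w\in\C$, $k\in M$ and $i\in P_k$, with $d=v-w$.

\bigskip\noindent\textbf{Dummifying union/nullifying player equivalence (DUNPE).} If $k$ is dummifying in $d/P$ and $i$ is nullifying in $d_{P_k}$, then $g_i(v)=g_i(w)$.

\bigskip\noindent\textbf{Dummifying union/player equivalence (DUPE).} If $k$ is dummifying in $d/P$ and $i$ is dummifying in $d_{P_k}$, then $g_i(v)=g_i(w)+d(i)$.

\bigskip\noindent\textbf{Dummifying player equivalence (DPE).} If $i$ is dummifying in $d$, then $g_i(v)=g_i(w)+d(i)$.

\bigskip The last one is the coalitional surplus equivalence of Casajus and H\"uttner (2014). Under the same hypotheses on $d$, the properties DUNPP, DUPP and DPP of Alonso-Meijide et al.\ (2020) require $g_i(d)$ to be $0$, $d(i)$ and $d(i)$, respectively. Together with additivity, each of them implies the corresponding property above.

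\begin{theo}\label{esd12}
Assume that either
\begin{itemize}
\item[(a)] $\C=\G_N$ and $\Gamma$ is connected, or
\item[(b)] $\C\subseteq\G_N$ is open, convex and anonymous, and $\Gamma$ is complete.
\end{itemize}
Then, among the values on $\C$ with SNP and SNU, $ESD1^U$ is the only one with DUNPE and $ESD2^U$ is the only one with DUPE.
\end{theo}

\begin{proof}
The formulas show that each value has its three properties. Let $\varphi$ be one of the two values, let $g$ have the same properties, and put $h=g-\varphi$ and $H_k=\sum_{i\in P_k}h_i$. Call a coalition \emph{internal} if it is contained in a union, and write $P_R=\bigcup_{r\in R}P_r$. Define
\[
(Lv)(S)=\begin{cases}
(v/P)^0(R)&\text{if $S=P_R$ with $|R|\ge2$,}\\
v^0(S)&\text{if $\varphi=ESD2^U$, $S$ is internal and $|S|\ge2$,}\\
v(S)&\text{otherwise.}
\end{cases}
\]
Since $(Lv)(S)-v(S)$ involves only proper subsets of $S$, the map $L$ is a linear bijection of $\G_N$. It commutes with swaps within unions. We use the numbers $(Lv)(S)$ as coordinates. By DUNPE or DUPE, $h_i$ depends only on the coordinates $S\ni i$ that are internal or $P$-regular.

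Changing a single coordinate that is neither internal nor $P$-regular does not affect $h$. Changing an internal one affects $h$ within one union at most, and hence does not affect $H$, because $\sum_kH_k=0$. Changing a coordinate $P_R$ with $k\notin R$ does not affect $H_k$. By Lemma \ref{diff}(a) on $L(\C)$, it follows that $H_k(v)$ depends only on the numbers $(v/P)^0(R)$ with $k\in R$ and $|R|\geq2$.

For $y\in\G_M$, let $\Lambda y$ equal $y$ on singletons and $y^0$ on larger coalitions. The map $\Lambda$ is a linear bijection that commutes with swaps in $M$. Thus $H(v)=F(\Lambda(v/P))$, where $F$ satisfies (i)--(iii) of Lemma \ref{key} on $\Lambda(\C/P)$, with player set $M$ and graph $\Gamma_0$. This class is open and convex, and by Lemma \ref{ex} it is linked along $\Gamma_0$ under (a) and under (b). Hence $H=0$.

Now $h\circ L^{-1}$ satisfies (i)--(iii) of Lemma \ref{key} on $L(\C)$ for each $\Gamma_k$, $k\in M$. By Lemma \ref{ex} this open convex class is linked along $\Gamma_k$, and so $h=0$.
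\end{proof}

For the third value, symmetry between unions is required only in zero-normalized games.

\bigskip\noindent\textbf{Weak symmetry of neighbouring unions (WSNU).} The requirement of SNU holds for all $v\in\C\cap\G_N^0$.

\begin{theo}\label{esd3}
Let $\C\subseteq\G_N$ be open, convex and closed under adding additive games, and let $\C\cap\G_N^0$ be $\Gamma$-linked. Then $ESD3^U$ is the only value on $\C$ with the properties SNP, WSNU and DPE. In particular, this holds if $\C=\G_N$ and $\Gamma$ is connected.
\end{theo}

\begin{proof}
The formula shows that $ESD3^U$ has the three properties. Let $g$ have them. For $v\in\C$ we have $v^0\in\C$, and all players are dummifying in $v-v^0$. Hence $g_i(v)=v(i)+g_i(v^0)$. On $\C\cap\G_N^0$, which is open and convex in $\G_N^0$, DPE is CSE and WSNU is SNU. Applying Lemma \ref{key} to $g-ED^U$, first with $\Gamma_0$ and then with each $\Gamma_k$, gives $g(v^0)=ED^U(v^0)$. Therefore $g=ESD3^U$. The last assertion follows from Lemma \ref{ex}(a).
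\end{proof}

Connectedness is necessary for these three values too. If $\Gamma$ is disconnected, adding the constant vector $c$ from the proof of Theorem \ref{all} to any of them preserves its three properties.

\section{Concluding remarks}

We close with two consequences of Lemma \ref{key} and with the limits of our results.

\medskip a) A level structure is a chain of nested partitions, from the partition into singletons to $\{N\}$. Give each block a connected graph on its sub-blocks at the preceding level. Require equal totals for neighbours that are indistinguishable in the quotient game of their level. Applying Lemmas \ref{ex}(a) and \ref{key} from the top level down shows that the only value on $\G_N$ with this property and CSE is the one that divides equally at every level. This strengthens Theorem 4.1 of Alonso-Meijide et al.\ (2023).

\medskip b) Let $Dv$ be the game whose worths are the Harsanyi dividends of $v$. The linear bijection $D$ commutes with swaps, and a player is null in $v$ if and only if he is nullifying in $Dv$. Let $Sh$ be the Shapley value, and let $g$ be a value for which each $g_i$ depends only on the marginal contributions of $i$. Then $(g-Sh)\circ D^{-1}$ satisfies (i) and (ii) of Lemma \ref{key}, with the players as vertices. Hence Young's (1985) characterization holds on $\G_N$ with symmetry along any connected graph. With full symmetry, it holds on every open convex class closed under all swaps.

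\medskip c) If the interior of a convex class is non-empty and satisfies the hypotheses of Theorem \ref{main}, uniqueness extends to the whole class among continuous values. In general, however, neither openness nor convexity can be dropped. Take $n=2$, $m=1$ and the complete network. On the closed convex class $|v(1)+v(2)|+\frac12|v(1)-v(2)|\le1$, add $v(i)$ to $ED_i^U(v)$ when $|v(i)|=1$, which forces $v(1)=-v(2)$. On the open class $\{v(1)v(2)<0\}$, add the sign of $v(i)$ to $ED^U_i(v)$. Both classes are closed under the swap and both values satisfy SNP, SNU and CSE, so both hypotheses are needed in Theorem \ref{two}(a).

\medskip d) Being $\Gamma$-linked is a sufficient condition, and we have shown it to be necessary in the setting of Theorem \ref{two}(b). We do not have a necessary and sufficient condition covering all open convex classes, partitions and networks.

\section*{References}

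\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688. arXiv:2401.16918.

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2023). On egalitarian values for cooperative games with level structures. Mathematical Methods of Operations Research 98. arXiv:2401.16938.

\noindent Casajus A, H\"uttner F (2014). Null, nullifying, or dummifying players: The difference between the Shapley value, the equal division value, and the equal surplus division value. Economics Letters 122, 167-169.

\noindent Chun Y (1989). A new axiomatization of the Shapley value. Games and Economic Behavior 1, 119-130.

\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2021). New results on egalitarian values for games with a priori unions. Available as arXiv:2401.17338.

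\noindent Gon\c{c}alves-Dosantos JC, Mart\'{\i}nez R, S\'anchez-Soriano J (2026). Null player neutrality in TU-games: Egalitarian and Shapley solutions. arXiv:2605.20113.

\noindent Hu XF, Li DF (2021). The equal surplus division value for cooperative games with a level structure. Group Decision and Negotiation 30, 1315-1341.

\noindent Khmelnitskaya AB, Yanovskaya EB (2007). Owen coalitional value without additivity axiom. Mathematical Methods of Operations Research 66, 255-261.

\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

\noindent Pint\'er M (2015). Young's axiomatization of the Shapley value: a new proof. Annals of Operations Research 235, 665-673.

\noindent van den Brink R (2007). Null or nullifying players: the difference between the Shapley value and equal division solutions. Journal of Economic Theory 136, 767-775.

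\noindent Walker M (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. Econometrica 48, 1521-1540.

\noindent Young HP (1985). Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

\section*{Appendix}

\noindent a) Proof of Lemma \ref{diff}(a). The games of $\Omega$ that agree with $v$ on $\F$ form an open convex set in the remaining coordinates. Each of its points is the centre of a small cube contained in it. On such a cube $f$ is constant, since the coordinates can be changed one at a time. A locally constant function on a convex set is constant.\hfill$\square$

\bigskip\noindent b) Proof of Lemma \ref{diff}(b). We may assume that $\F\neq\emptyset$, and we use a standard bisection argument. The games occurring in $\Delta_\F^tf(v)$ are the corners of a closed, possibly degenerate, box $X$, and $X\subseteq\Omega$ by convexity. Let $\mu(X)$ be the difference computed from the lowest corner of $X$. The difference computed from any other corner is $\pm\mu(X)$. If $X$ is cut in two by fixing a coordinate in $\F$, the terms on the common face cancel, so $\mu(X)$ is the sum of the values of $\mu$ on the two parts.

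Suppose that $\mu(X)\ne0$. Halving all edges repeatedly, we find nested boxes $X_1\supseteq X_2\supseteq\cdots$ with $\mu(X_\nu)\ne0$ that shrink to a game $w\in\Omega$. Cutting $X_\nu$ through $w$ in each coordinate of $\F$ divides it into boxes with a corner at $w$. For large $\nu$, the hypothesis at $w$ implies that $\mu$ vanishes on all of them. Hence $\mu(X_\nu)=0$, a contradiction.\hfill$\square$

\end{document}
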